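# The Optimal Bound for Prediction with Expert Advice under Exponential Discounting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chernov and Zhdanov showed that the regret term $\ln K$ of the Aggregating Algorithm survives discounting, and left open whether it is optimal for a fixed discount factor $\alpha$. We find the amount by which it can be lowered, up to an absolute constant factor, for every $\alpha$, every number of experts $K$ and every number of outcomes. For binary games with $3\le K\le 1/(1-\alpha)$, this amount is of order $(1-\alpha)^2K$. For three experts and $\alpha\ge3/4$, the optimal term is exactly the entropy of the distribution proportional to $(1,\alpha,\alpha^2)$. We also find the order of the possible improvement for the square loss, and give a tight bound for discount factors greater than one.

## 1 Introduction

We consider prediction with expert advice in the discounted form introduced by Chernov and Zhdanov [4]. A game consists of a set of outcomes $\Omega$, a set of predictions $\Gamma$ and a loss function $\lambda\colon\Gamma\times\Omega\to[0,\infty]$. It is played with $K\ge2$ Experts according to Protocol 1.

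> **Protocol 1.** Prediction with discounted losses
>
> All cumulative losses start at $0$. For $t=1,2,\dots$:
> 1. Accountant chooses $\alpha_{t-1}>0$.
> 2. Experts choose $\gamma_t^1,\dots,\gamma_t^K\in\Gamma$.
> 3. Learner chooses $\gamma_t\in\Gamma$.
> 4. Reality chooses $\omega_t\in\Omega$.
> 5. $\mathcal L_t:=\alpha_{t-1}\mathcal L_{t-1}+\lambda(\gamma_t,\omega_t)$ and $\mathcal L_t^k:=\alpha_{t-1}\mathcal L_{t-1}^k+\lambda(\gamma_t^k,\omega_t)$.

Throughout, $\Omega=\{0,\dots,M-1\}$ with $M\ge2$. Vovk's condition [12, 13] with constants $c\ge1$ and $\eta>0$ requires that, for all $\gamma^1,\dots,\gamma^K\in\Gamma$ and every probability vector $w$,
$$
\exists\gamma\in\Gamma\ \forall\omega\in\Omega\qquad \lambda(\gamma,\omega)\le-\frac c\eta\ln\sum_kw_k e^{-\eta\lambda(\gamma^k,\omega)}.\tag{1}
$$
In the log loss game, $\Gamma$ consists of the distributions on $\Omega$ and $\lambda(\gamma,\omega)=-\ln\gamma(\omega)$. This game satisfies (1) with $c=\eta=1$. The binary square loss game satisfies it with $c=1$, $\eta=2$.

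Theorem 1 of [4] says that if (1) holds and all $\alpha_t\le1$, then Learner can guarantee
$$
\mathcal L_T\le c\mathcal L_T^k+\frac c\eta\,r\qquad\text{for all }T\text{ and }k\tag{2}
$$
with $r=\ln K$. An unrestricted Accountant may always choose $\alpha_t=1$, and then the classical lower bounds [7, 13, 14] apply. Chernov and Zhdanov leave open the lower bounds when Accountant's moves are fixed, and single out exponential discounting, $\alpha_t=\alpha\in(0,1)$. They also leave open the case $\alpha_t\ge1$.

Later bounds allow general monotone discounts [3] or an unknown discount factor [15], at the price of extra logarithmic terms. We know of no work that lowers $\ln K$ for a given $\alpha$ and proves a matching lower bound.

Put $\varepsilon=1-\alpha$. Let $R=R(K,M,\alpha)$ be the infimum of the numbers $r$ for which (2) can be guaranteed in the log loss game with $\alpha_t=\alpha$. We will see that the same values of $r$ work in every game satisfying (1). Thus the *saving*
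$$
\Delta=\ln K-R
$$
measures exactly how far the theorem of [4] can be improved.

The familiar lower bound for $M=2$ and $K=2^m$ halves the set of faultless Experts $m$ times. It gives $\Delta\le\varepsilon\binom m2\ln2$. Halving is optimal if Learner is judged at one moment known in advance (Section 6). But (2) is required at all moments, and this changes the order of the saving: it is $\varepsilon^2K$ for $3\le K\le1/\varepsilon$. Learner's opponents can keep all Experts almost equally plausible and then identify one of them in a single step, at a random moment. Nearly all of the regret is then incurred at the last step, where it is not discounted. Doerr [5] studied a similar distinction between one moment and all moments for vector balancing with aging.

Section 2 reduces the problem to an inequality for functions on the simplex. Section 3 contains the main result, the order of $\Delta$ for all $K$, $M$ and $\alpha$. In Section 4 we compute $R$ exactly for three Experts. Section 5 treats the square loss, where the saving for fixed $K$ is of order $\sqrt\varepsilon$. Section 6 deals with arbitrary positive $\alpha_t$.

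## 2 A Description of the Optimal Bound

Let $\mathcal P$ be the simplex of distributions on Experts, with vertices $e_k$. Let $H$ be the entropy and put $D(p)=\ln K-H(p)$. We write $\langle p,f\rangle=\sum_kp(k)f(k)$, with $0\cdot\infty=0$. The Gibbs inequality states that
$$
D(p)\ge\langle p,f\rangle-\ln\Bigl(\frac1K\sum_ke^{f(k)}\Bigr).\tag{3}
$$
Call $f$ *feasible* if $\sum_ke^{f(k)}\le K$. For such $f$ we have $D(p)\ge\langle p,f\rangle$.

A *split* of $p\in\mathcal P$ is a representation $p=\sum_{\omega\in\Omega}q_\omega p_\omega$, where $q$ is a distribution on $\Omega$ and $p_\omega\in\mathcal P$. We write $p'$ for the random point equal to $p_\omega$ with probability $q_\omega$. A split defines the joint distribution $P(\omega,k)=q_\omega p_\omega(k)$, whose mutual information is
$$
I=\mathrm E D(p')-D(p)\in[0,\ln M].
$$
A bounded function $V\colon\mathcal P\to\mathbb R$ is *admissible* if every split of every $p$ satisfies
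$$
\mathrm EV(p')\le\alpha V(p)+\varepsilon D(p).\tag{4}
$$
The trivial split $p'=p$ shows that $V\le D$ for admissible $V$.

**Theorem 1.** *We have $\Delta=\sup_V\min_kV(e_k)$, where $V$ ranges over admissible functions. If (2) can be guaranteed with some $r$ in the log loss game, then it can be guaranteed with the same $r$ in every game with $M$ outcomes that satisfies (1).*

The function $V=0$ gives the bound of [4].

The ingredients of this reduction are known. Splits come from the theory of games with incomplete information [2], and the passage from regret to stochastic processes is in the spirit of [1]. A related dynamic program for discounted vector losses appears in [9]. The strategy below is a discounted relative of the Generalized Aggregating Algorithm [11]. Without discounting, the Shannon entropy is the best penalty for that algorithm under regularity assumptions [10]. With discounting we will do better with other penalties.

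### 2.1 Learner's Strategy

In this subsection $\alpha_t>0$ are arbitrary. Take penalties $\Phi_t\colon\mathcal P\to[0,\infty)$, $t\ge0$, where $\Phi_{t-1}$ and $\Phi_t$ are known to Learner at step $t$. For $\mathbf L\in[0,\infty]^K$ put
$$
\Lambda_t(\mathbf L)=\inf_{p\in\mathcal P}\bigl(\langle p,\mathbf L\rangle+\Phi_t(p)\bigr).
$$

> **Algorithm 1.** Aggregation with a penalty
>
> For $t=1,2,\dots$:
> 1. Set $\mathbf L=(\eta\mathcal L^k_{t-1})_k$ and $\ell_\omega=(\eta\lambda(\gamma_t^k,\omega))_k$ for $\omega\in\Omega$.
> 2. Set $g(\omega)=\Lambda_t(\alpha_{t-1}\mathbf L+\ell_\omega)-\alpha_{t-1}\Lambda_{t-1}(\mathbf L)$.
> 3. Output $\gamma_t$ such that $\frac\eta c\lambda(\gamma_t,\omega)\le g(\omega)$ for all $\omega$.

Once all Experts have infinite loss, Learner may predict arbitrarily.

**Lemma 1.** *Suppose that the game satisfies (1), and that for all $t\ge1$ and all splits*
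$$
\alpha_{t-1}\Phi_{t-1}(p)+I\le\mathrm E\Phi_t(p').\tag{5}
$$
*Then line 3 can always be carried out, and $\mathcal L_T\le c\mathcal L_T^k+\frac c\eta\Phi_T(e_k)$ for all $T$ and $k$.*

*Proof.* By (1), it suffices for line 3 to find $w\in\mathcal P$ with $e^{-g(\omega)}\le\sum_kw_ke^{-\ell_\omega(k)}$ for all $\omega$. If there is none, separation gives numbers $a_\omega\ge0$ such that
$$
\sum_\omega a_\omega e^{-\ell_\omega(k)}\le1\quad\text{for all }k,\qquad Z:=\sum_\omega a_\omega e^{-g(\omega)}>1.
$$
Put $q_\omega=a_\omega e^{-g(\omega)}/Z$ and discard the outcomes with $q_\omega=0$. Take arbitrary $p_\omega\in\mathcal P$ and let $p=\sum_\omega q_\omega p_\omega$.

The numbers $a_\omega e^{-\ell_\omega(k)}$ have sum at most one. Hence $\sum_\omega P(\omega\mid k)(\ell_\omega(k)-\ln a_\omega)$ is at least the entropy of $P(\cdot\mid k)$. Averaging over $k$ gives
$$
\sum_\omega q_\omega\Bigl(\langle p_\omega,\ell_\omega\rangle+\ln\frac{q_\omega}{a_\omega}\Bigr)\ge-I.
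$$
Together with (5), this yields
$$
\sum_\omega q_\omega\Bigl(\langle p_\omega,\alpha_{t-1}\mathbf L+\ell_\omega\rangle+\Phi_t(p_\omega)+\ln\frac{q_\omega}{a_\omega}\Bigr)\ge\alpha_{t-1}\Lambda_{t-1}(\mathbf L).
$$
Taking the infimum over the $p_\omega$, we get $0\le\sum_\omega q_\omega(g(\omega)+\ln(q_\omega/a_\omega))=-\ln Z$, a contradiction.

By induction, line 3 maintains $\frac\eta c\mathcal L_t\le\Lambda_t\bigl((\eta\mathcal L_t^k)_k\bigr)$. Taking $p=e_k$ in the infimum gives the bound. ∎

### 2.2 Proof of Theorem 1

For $\alpha_t=\alpha$ and $\Phi_t=D-V$, conditions (4) and (5) coincide. By Lemma 1, an admissible $V$ therefore gives (2) with $r=\ln K-\min_kV(e_k)$ in every game satisfying (1).

Conversely, fix a strategy that guarantees (2) in the log loss game. Let $\Phi(p)$ be the supremum of $\mathcal L_T-\sum_kp(k)\mathcal L_T^k$ over the finite plays against this strategy in which the sum is finite. The empty play is included, so $0\le\Phi\le r$.

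Take such a play and a split of $p$. At the next step, let each Expert with $p(k)>0$ predict $P(\cdot\mid k)$. Whatever Learner predicts, his $q$-average loss is at least $H(q)$. Averaging over the next outcome, we obtain
$$
\sum_\omega q_\omega\Phi(p_\omega)\ge\alpha\Bigl(\mathcal L_T-\sum_kp(k)\mathcal L_T^k\Bigr)+I.
$$
Thus $\Phi$ satisfies (5), and $V=D-\Phi$ is admissible with $V(e_k)\ge\ln K-r$. Both assertions follow. ∎

We will bound $\Delta$ from above by the following consequence. Stopping times were used for lower bounds on time-uniform regret in [6].

**Lemma 2.** *Let $p_0,p_1,\dots$ be a random sequence in which each point is obtained from the previous one by a split, which may depend on the past. Let $\tau\ge1$ be a stopping time with $\mathrm E\alpha^{-\tau}<\infty$. Suppose that $p_\tau$ is a vertex and that $D(p_t)\le d$ for $t<\tau$. Then $\Delta\le d$.*

*Proof.* Let $V$ be admissible. By (4), the process $\alpha^{-t}(V(p_t)-d)$ stopped at $\tau$ is a supermartingale. It starts at a non-positive value because $V\le D$. Dominated convergence gives $\mathrm E\,\alpha^{-\tau}(V(p_\tau)-d)\le0$, so $\min_kV(e_k)\le d$. ∎

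## 3 Bounds for Exponential Discounting

If $K\le M$, the uniform distribution splits into vertices in one step, and $\Delta=0$. From now on let $K>M$. Define
$$
S=\sum_{j=1}^\infty\varepsilon\alpha^{j-1}\ln\Bigl(1+\varepsilon\bigl(KM^{-j}-1\bigr)_+\Bigr).
$$

**Theorem 2.** *There is an absolute constant $C$ such that, for all $K>M\ge2$ and $\alpha\in(0,1)$,*
$$
S/C\le\Delta\le CS.
$$
*For fixed $M$, we have $\Delta/S\to1$ as $\varepsilon K\to\infty$, uniformly in $\alpha$.*

In particular, $\ln K$ is optimal if and only if $K\le M$. For binary games there are three regimes.

| Regime | Result |
|---|---|
| $3\le K\le1/\varepsilon$ | $\Delta\asymp\varepsilon^2K$ |
| $\varepsilon K\to\infty$ and $\varepsilon\ln K\to0$ | $\Delta\sim\varepsilon\ln^2(\varepsilon K)/(2\ln2)$ |
| $\varepsilon\to0$ and $\varepsilon\log_2K\to s\in(0,\infty)$ | $R\sim\frac{1-e^{-s}}{s}\ln K$ |

The threshold $1/\varepsilon$ tells us when discounting allows Learner to take on one more Expert for free. For binary log loss, estimates (6) and (8) below show that regret $\ln K$ against $K+1$ Experts is attainable if $K\ge8/\varepsilon$, and unattainable if $2\le K\le1/(15\varepsilon)$.

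In the proof, $N$ is a random variable with $\Pr(N=n)=\varepsilon\alpha^n$ for $n\ge0$. We write $\ln^+z=\max(0,\ln z)$ and
$$
x=\frac{\varepsilon K}M,\qquad\xi=\frac KM-1,\qquad A=\mathrm E\ln^+(xM^{-N}),\qquad F(z)=\mathrm E\ln(1+zM^{-N}).
$$

### 3.1 Learner's Strategies

The first strategy is meant for small $x$. It slightly lowers the learning rate and separately caps the regret to each Expert.

**Lemma 3.** *We have*
$$
\Delta\ge\frac\varepsilon4\Bigl(1-\frac MK\Bigr)\min\Bigl(1,\frac x4\Bigr).\tag{6}
$$

*Proof.* Put $b=M/K$ and $s=\min(1,x/4)$, so that $2bs\le\varepsilon/2$. Let $\delta=\varepsilon(1-b)s/4$. Define $V=\delta$ at the vertices and $V=-\delta-\frac\varepsilon2D$ elsewhere. A vertex has only the trivial split, and (4) holds there since $\delta\le\ln K$.

Consider a split of a non-vertex $p$. Let $q$ be the probability that $p'$ is a vertex, and let $\bar p$ be the conditional mean of $p'$ given that it is not (arbitrary if $q=1$). By convexity of $D$,
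$$
\mathrm EV(p')\le(2q-1)\delta-\tfrac\varepsilon2(1-q)D(\bar p).
$$
The right-hand side of (4) is at least $-\alpha\delta+\frac\varepsilon2D(p)$. So it suffices to prove
$$
D(p)+(1-q)D(\bar p)\ge\tfrac2\varepsilon(2q-\varepsilon)\delta=s(1-b)(q-\varepsilon/2).
$$

Choose a set $Q$ of exactly $M$ Experts containing all vertices that occur in the split. Then $p(Q)=q+(1-q)\bar p(Q)$. Let $f=s(\mathbf 1_Q-b)$. Since $e^z\le1+z+z^2$ for $|z|\le1$, we have $\frac1K\sum_ke^{\pm f(k)}\le1+s^2b(1-b)$. Apply (3) to $p$ with $f$ and to $\bar p$ with $-f$:
$$
D(p)+(1-q)D(\bar p)\ge sq(1-b)-2s^2b(1-b)\ge s(1-b)(q-\varepsilon/2).\qquad∎
$$

The second strategy is meant for large $x$. It gives each Expert a prior weight that depends on his current rank.

**Lemma 4.** *Let $x>1$ and $m=\lceil\log_Mx\rceil$. Then*
$$
\Delta\ge A-\ln(1+\varepsilon m).\tag{7}
$$

*Proof.* Put
$$
f_j=\ln^+(\varepsilon KM^{-j})-\ln(1+\varepsilon m)\quad(j\ge1),\qquad v_j=\mathrm Ef_{j+1+N}\quad(j\ge0).
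$$
Both sequences are non-increasing, $v_0\le f_1$, and $v_{j-1}=\varepsilon f_j+\alpha v_j$. Let $p_{(1)}\ge\dots\ge p_{(K)}$ be the sorted coordinates of $p$, let $j(i)=\lceil\log_Mi\rceil$, and define
$$
V(p)=\sum_{i=1}^Kv_{j(i)}p_{(i)}.
$$
At a vertex $V$ equals $v_0$, which is the right-hand side of (7). It remains to check (4).

Given a split, rank Experts by their weights in each $p_\omega$, breaking ties arbitrarily. Let $\rho(k)$ be the best of the $M$ ranks of Expert $k$. Then $\mathrm EV(p')\le\sum_kp(k)v_{j(\rho(k))}$. At most $M^{j+1}$ Experts have $\rho(k)\le M^j$. Hence the $i$th largest of the numbers $v_{j(\rho(k))}$ is at most $v_{(j(i)-1)_+}$. By the rearrangement inequality,
$$
\mathrm EV(p')-\alpha V(p)\le\sum_i\bigl(v_{(j(i)-1)_+}-\alpha v_{j(i)}\bigr)p_{(i)}\le\varepsilon\sum_if_{\max(1,j(i))}\,p_{(i)}.
$$
The coefficient $f_j$ occurs at most $M^j$ times in the last sum, and $\varepsilon KM^{-j}>1$ only for $j\le m$. Therefore
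$$
\sum_i\exp f_{\max(1,j(i))}\le\frac{K+\sum_{j=1}^mM^j\varepsilon KM^{-j}}{1+\varepsilon m}=K.
$$
So the coefficients form a feasible vector, and (4) follows from (3). ∎

For this $V$, Algorithm 1 computes $\Lambda(\mathbf L)=-\ln\frac1K\sum_i\exp(v_{j(i)}-\mathbf L_{[i]})$, where $\mathbf L_{[1]}\le\dots\le\mathbf L_{[K]}$ are the sorted losses.

### 3.2 A Strategy for Experts and Reality

**Lemma 5.** *We have*
$$
\Delta\le210\,\varepsilon^2\xi,\tag{8}
$$
*and, for every integer $B\ge3$,*
$$
\Delta\le\frac B{B-2}\,F\bigl(4BM^{B-3}x\bigr).\tag{9}
$$

*Proof.* Fix $\theta\in(1-\alpha^B,1)$ and generate independent outcomes as follows. The steps divisible by $B$ are *tests*. At a test, the outcome is $0$ with probability $1-\theta$ and is otherwise uniform on $\{1,\dots,M-1\}$. At every other step the outcome is a uniform *digit* from $\Omega$.

Let $\tau$ be the first test with a non-zero outcome. Since $1-\theta<\alpha^B$, we have $\mathrm E\alpha^{-\tau}<\infty$. Let $\zeta$ be the integer written in base $M$ by the digits before $\tau$, the latest digit being the least significant. Number Experts by the residues modulo $K$, and put
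$$
\kappa=\bigl((M-1)\zeta+\omega_\tau\bigr)\bmod K.
$$
(Appending digits modulo $K$ is a walk on a generalized de Bruijn graph [8].) Let $p_t$ be the distribution of $\kappa$ given the first $t$ outcomes. Each step is a split, and $p_\tau$ is a vertex. In the game, Expert $k$ predicts the next outcome on the assumption that $\kappa=k$.

To apply Lemma 2, we bound $D(p_t)$ for $t<\tau$. By convexity, it is enough to do so immediately before a test. At such a moment, exactly $i$ further tests give $0$ before $\tau$ with probability $a_i=\theta(1-\theta)^i$. In that case $(M-1)\zeta+\omega_\tau$ is uniform on
$$
n_i=(M-1)M^{(B-1)i}
$$
consecutive integers. Hence
$$
p_t=\sum_{i\ge0}a_iU_i,\qquad U_i\in\mathcal P,\qquad\max_kU_i(k)\le\frac1K+\frac1{n_i},\tag{10}
$$
and $U_0$ is uniform on $M-1$ Experts.

For (8), take $B=3$ and let $u$ be the uniform distribution. Then
$$
K\|U_0-u\|_2^2=\frac{K-M+1}{M-1}\le4\xi.
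$$
For $i\ge1$, (10) and the inequality $K\le M(K-M+1)$ give $K\|U_i-u\|_2^2\le K/n_i\le4\xi\,2^{1-2i}$. By $\ln z\le z-1$ and the triangle inequality,
$$
D(p_t)\le K\|p_t-u\|_2^2\le4\xi\theta^2(1+\sqrt2)^2.
$$
Apply Lemma 2 and let $\theta$ decrease to $1-\alpha^3\le3\varepsilon$. This gives (8).

For (9), note that (10) implies $K\langle U_i,U_j\rangle\le1+K/n_{\max(i,j)}$. Using $a_j\le\theta$, $i+2\le2M^i$ and $M-1\ge M/2$, we obtain
$$
K\langle U_i,p_t\rangle\le1+\frac{(i+2)\theta K}{n_i}\le1+\frac{4\theta K}M\,M^{-(B-2)i}.
$$
By Jensen's inequality,
$$
D(p_t)=\sum_ia_i\langle U_i,\ln(Kp_t)\rangle\le\sum_ia_i\ln\bigl(K\langle U_i,p_t\rangle\bigr).
$$
Apply Lemma 2 and let $\theta$ decrease to $1-\alpha^B\le B\varepsilon$. With $l=B-2$, we get
$$
\Delta\le\sum_{i\ge0}(1-\alpha^B)\alpha^{Bi}\ln\bigl(1+4BxM^{-li}\bigr).
$$
Finally,
$$
(1-\alpha^B)\alpha^{Bi}\le\tfrac Bl(1-\alpha^l)\alpha^{li}=\tfrac Bl\Pr(\lfloor N/l\rfloor=i),
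$$
and $li\ge N-l+1$ on the last event. This proves (9). ∎

### 3.3 Proof of Theorem 2

We need the following elementary estimates, proved in the Appendix.

**Lemma 6.** *Let $x>1$, $m=\lceil\log_Mx\rceil$ and $C'\ge1$. Then*
$$
\ln(1+\varepsilon m)\le\frac{6\ln(3+\log_2x)}{\ln x}\,A,\qquad F(C'x)\le\Bigl(1+\frac{18C'}{\ln x}\Bigr)A.
$$

Since $\max(1,\varepsilon z)\le1+\varepsilon(z-1)_+\le1+\varepsilon z$ for $z\ge0$, we have $A\le S\le F(x)$. Lemmas 4 and 6 give $S=(1+o(1))A$ and $\Delta\ge(1-o(1))A$ as $x\to\infty$, uniformly in $M$ and $\alpha$. Inequality (9) with $B=3$ gives $\Delta\le3F(12x)\le(3+o(1))A$ with the same uniformity. This proves the first assertion for $x\ge x_0$, where $x_0\ge4$ is an absolute constant.

For $x\le x_0$, (6) and (8) give
$$
\frac{\varepsilon^2\xi}{4x_0}\le\Delta\le210\,\varepsilon^2\xi.
$$
The first term of $S$ is $\varepsilon\ln(1+\varepsilon\xi)\ge\varepsilon^2\xi/(1+x_0)$. Also $S\le2\varepsilon^2\xi$, because $KM^{-j}-1\le M^{1-j}\xi$. This completes the proof of the first assertion.

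For fixed $M$ and $B$, (9) and Lemma 6 give $\limsup\Delta/A\le B/(B-2)$ as $x\to\infty$, uniformly in $\alpha$. Since $B$ is arbitrary, the second assertion follows. ∎

## 4 The Exact Value for Three Experts

The smallest case in which $\ln K$ is not optimal is $K=3$, $M=2$. Number the Experts $0,1,2$ and put
$$
\sigma=1+\alpha+\alpha^2,\qquad\pi=(\pi_0,\pi_1,\pi_2)=(1,\alpha,\alpha^2)/\sigma.
$$

**Theorem 3.** *For $\alpha\in[3/4,1)$,*
$$
R(3,2,\alpha)=H(\pi)=\ln(1+\alpha+\alpha^2)+\frac{\alpha+2\alpha^2}{1+\alpha+\alpha^2}\ln\frac1\alpha.
$$

Thus $R=\ln3-\varepsilon^2/3+O(\varepsilon^3)$. Some restriction on $\alpha$ is necessary, since $R\ge\ln2$ always, whereas $H(\pi)\to0$ as $\alpha\to0$.

### 4.1 A Strategy for Experts and Reality

Take $a\in(0,\alpha)$, and let $p$ be proportional to $(1,a,a^2)$. Then
$$
p=(1-a)e_0+a\,\bigl(p(2),p(0),p(1)\bigr).
$$
Repeat this split cyclically until a vertex appears. In the game, Experts take turns at being the only one who considers a rare outcome possible. The stopping time satisfies $\Pr(\tau>t)=a^t$, so Lemma 2 gives $\Delta\le D(p)$. Letting $a$ increase to $\alpha$, we obtain $R\ge H(\pi)$.

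### 4.2 Learner's Strategy

Put $f_i=\ln(3\pi_i)$ and $h_i=f_0+\dots+f_i$. For a bounded function $W$, let $\mathcal TW(p)$ be the supremum of $\mathrm EW(p')$ over the splits of $p$. Define
$$
W_2=\begin{cases}h_1&\text{at vertices,}\\h_2-D&\text{elsewhere,}\end{cases}\qquad
W_1=\begin{cases}h_0&\text{at vertices,}\\\mathcal TW_2-D&\text{elsewhere.}\end{cases}
$$

**Lemma 7.** *Take a split of a non-vertex $p$, and let $X=\mathrm EW_2(p')-D(p)$. Then $X\le0$. Moreover, for each $k$ there is a feasible $\phi$ with $\phi(k)=h_0$ and $X\le\langle p,\phi\rangle$.*

*Proof.* By symmetry, let $k=0$. Put $\mu=\pi_0\pi_1=\alpha/\sigma^2\le1/4$, and note that $\sigma\ge3\alpha$.

First suppose that $p'$ is always a vertex. Then $p$ is supported on two points, so
$$
X\le h_1-\ln\tfrac32=\ln(6\mu)\le\ln\frac2{3\alpha}\le0.
$$
Take $\phi(0)=f_0\ge0$ and $\phi(1)=\phi(2)=\ln\bigl(\frac32(1-\pi_0)\bigr)$. This vector is feasible. The inequality $6\mu\le\frac32(1-\pi_0)$ is equivalent to $(1+\alpha)\sigma\ge4$, which holds for $\alpha\ge3/4$. So all coordinates of $\phi$ are at least $X$.

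Otherwise we can write $p=qe_j+(1-q)\bar p$ with
$$
\mathrm EW_2(p')\le qh_1+(1-q)(h_2-D(\bar p)).
$$
(If no vertex occurs, take $q=0$ and use the convexity of $D$.) Suppose that $g$ and $g'$ are feasible and that
$$
\phi(j)+g(j)=h_1,\qquad\phi+g+g'=(h_2,h_2,h_2).\tag{11}
$$
Then $D(p)\ge\langle p,g\rangle$ and $D(\bar p)\ge\langle\bar p,g'\rangle$ give $X\le\langle p,\phi\rangle$.

For the second assertion, we may assume $j\in\{0,1\}$. Take $\phi=(f_0,f_1,f_2)$. If $j=0$, take $g=(f_1,f_2,f_0)$ and $g'=(f_2,f_0,f_1)$. If $j=1$, interchange $g$ and $g'$. All three vectors are feasible, and (11) holds.

For the first assertion, take $\phi=0$. Let $g(j)=h_1=\ln(9\mu)$, let the other two coordinates of $g$ equal $\ln\frac{3-9\mu}2$, and let $g'=h_2-g$. Then $g$ is feasible and (11) holds. Since $e^{h_2}=27\mu\pi_2$, the vector $g'$ is feasible exactly when $\pi_2(1+9\mu)\le1-3\mu$. This is equivalent to
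$$
3\alpha\sigma+9\alpha^3\le(1+\alpha)\sigma^2,
$$
which follows from $\sigma\ge3\alpha$. ∎

We deduce that $\mathcal TW_1(\hat p)\le D(\hat p)$ for every non-vertex $\hat p$. There are three kinds of splits of $\hat p$.

- If no vertex occurs, the mean of $W_1$ is at most $0$ by Lemma 7.
- If only vertices occur, the mean is $h_0=\ln(3/\sigma)\le\ln\frac32\le D(\hat p)$.
- If $\hat p=qe_k+(1-q)p$ with $p$ a non-vertex, Lemma 7 gives $qh_0+(1-q)X\le\langle\hat p,\phi\rangle\le D(\hat p)$ for every split of $p$. Take the supremum over these splits.

Now put
$$
V=\bigl(\varepsilon W_1+\varepsilon\alpha W_2+\alpha^2h_2\bigr)/\sigma.
$$
At a non-vertex,
$$
\sigma\,\mathcal TV\le\varepsilon D+\varepsilon\alpha(W_1+D)+\alpha^2h_2=\sigma(\alpha V+\varepsilon D),
$$
where the equality uses $W_2=h_2-D$. At a vertex, $V=(f_0+\alpha f_1+\alpha^2f_2)/\sigma=D(\pi)\le\ln3$. Hence $V$ is admissible, and Theorem 1 gives $R\le H(\pi)$. This proves Theorem 3. ∎

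*Remark.* The strategy of Subsection 4.1 works for every $K$ and gives $\Delta\le(1+o(1))(K^2-1)\varepsilon^2/24$ as $\varepsilon\to0$. By (8), it is not optimal for large $K$. The random digits in Lemma 5 are what reduces $K^2$ to $K$.

## 5 The Square Loss Game

A particular game may allow a larger saving than the log loss game. Let $\Omega=\{0,1\}$, $\Gamma=[0,1]$ and $\lambda(\gamma,\omega)=(\gamma-\omega)^2$. Let $R^{\rm sq}$ be the infimum of the numbers $r$ for which Learner can guarantee $\mathcal L_T\le\mathcal L_T^k+r/2$ for all $T$ and $k$. The bound of [4] is $R^{\rm sq}\le\ln K$.

**Theorem 4.** *For all $K\ge2$ and $\alpha\in(0,1)$, with $\nu=\min\bigl(1,\sqrt{\varepsilon\ln K}\bigr)$,*
$$
10^{-5}\,\nu\ln K\le\ln K-R^{\rm sq}\le60\,\nu\ln K.
$$

So the saving is positive even for two Experts. The bound of [4] is asymptotically tight exactly when $\varepsilon\ln K\to0$. We have not tried to optimize the constants.

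For a binary split, write $q=q_1$ and $z_k=P(1\mid k)$. With $d(z\|q)$ denoting the binary relative entropy,
$$
I=\sum_kp(k)\,d(z_k\|q).
$$
The part played by $I$ above will now be played by
$$
J=2\sum_kp(k)(z_k-q)^2.
$$
The two are compared by the following form of Pinsker's inequality, proved in the Appendix.

**Lemma 8.** *Let $q\in(0,1)$, $z\in[0,1]$ and $s=|z-q|/\min(q,1-q)$. Then*
$$
d(z\|q)\le s^2,\qquad d(z\|q)-2(z-q)^2\ge\frac{\min(1,s^2)}{49}\,d(z\|q).
$$

### 5.1 Learner's Strategy

In this game Lemma 1 remains true, with $c=1$ and $\eta=2$, when $I$ is replaced by $J$ in (5). Indeed, every split satisfies
$$
\sum_\omega q_\omega\langle p_\omega,\ell_\omega\rangle\ge2\sum_kp(k)z_k(1-z_k)=2q(1-q)-J.
$$
Using the modified (5) and taking the infimum over the $p_\omega$ as before, we get $(1-q)g(0)+qg(1)\ge2q(1-q)$ for all $q\in[0,1]$. The right-hand side is the minimal $q$-average of $2(\gamma-\omega)^2$, so the minimax theorem provides the prediction in line 3.

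Let $\varphi(y)=y\ln y-y+1$, so that $D(p)=\sum_k\varphi(Kp(k))/K$. We will use the estimate
$$
\varphi(y)\ge\tfrac1{10}\,y\ln y\qquad(y\ge2^{1/3}).\tag{12}
$$
It holds because $(t-1+e^{-t})/t$ increases in $t=\ln y$ and exceeds $1/10$ at $t=\frac13\ln2$.

Put $\rho=\nu/4900$ and define
$$
v(y)=\begin{cases}\varphi(\sqrt K\,y)/\sqrt K,&y\ge K^{-1/2},\\0,&y<K^{-1/2},\end{cases}\qquad V(p)=\rho\sum_kv(p(k)).
$$
The function $\varphi(Ky)/K-v(y)$ is convex, and it vanishes together with its derivative at $y=1/K$. It is therefore non-negative, so $V\le\rho D\le D/2$.

Take $\Phi=D-V$. The modified (5) reads $\mathrm EV(p')\le\alpha V(p)+\varepsilon D(p)+I-J$. Since $\alpha V+\varepsilon D\ge V+\frac\varepsilon2D$, it suffices to show, for each $k$, that
$$
\rho\bigl(\mathrm Ev(p'(k))-v(p(k))\bigr)\le\frac\varepsilon{2K}\varphi(Kp(k))+p(k)\bigl(d(z_k\|q)-2(z_k-q)^2\bigr).\tag{13}
$$
We may assume $0<q<1$ and $p(k)>0$. Both terms on the right are non-negative. As $y\ln y-v(y)$ is convex, the left-hand side is at most $\rho\,p(k)\,d(z_k\|q)$.

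Define $s$ as in Lemma 8 with $z=z_k$. If $s^2\ge49\rho$, that lemma gives (13). Otherwise $s<1/10$, and hence $p'(k)\le1.1\,p(k)$. If $1.1\,p(k)\le K^{-1/2}$, the left-hand side of (13) is zero. In the remaining case $Kp(k)\ge\sqrt K/1.1\ge K^{1/3}$. Then (12) shows that the first term on the right is at least $\varepsilon p(k)(\ln K)/60$. The left-hand side is at most $49\rho^2p(k)$, which is smaller. This proves (13).

By (12), $V(e_k)=\rho v(1)\ge\rho(\ln K)/20$. This gives the first inequality of Theorem 4.

### 5.2 A Strategy for Experts and Reality

We may assume $\nu<1$, since $R^{\rm sq}\ge0$. As in the undiscounted lower bounds [7, 14], Experts start by making nearly equal predictions.

Draw an Expert uniformly at random, and let each outcome be $1$ with the probability he predicts. Let $p_t$ be the posterior distribution of this Expert. Let $I_t$ and $J_t$ refer to the split at step $t$. Given the past outcomes, Learner's expected loss at step $t$ exceeds that of the drawn Expert by at least $J_t/2$. Hence, for every $T$,
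$$
R^{\rm sq}\ge\sum_{t=1}^T\alpha^{T-t}\,\mathrm EJ_t.\tag{14}
$$

A *step of size* $s\in(0,1]$ from $p$ is defined as follows. Let $k^*$ maximize $p(k)$. Choose $a_k=\pm s$ for $k\ne k^*$ one at a time, each with sign opposite to the current sum of the $p(k)a_k$. The sum stays within $sp(k^*)$ of zero, so some $a_{k^*}\in[-s,s]$ gives $\sum_kp(k)a_k=0$. Expert $k$ predicts $(1+a_k)/2$. Then $q=1/2$ and $p'(k)=p(k)(1\pm a_k)$.

Since
$$
d\Bigl(\frac{1+a}2\Big\|\frac12\Bigr)=\sum_{n\ge1}\frac{a^{2n}}{2n(2n-1)}\le\frac{a^2}2(1+a^2),
$$
such a step has $J\ge(1-s^2)I$.

Put $Z(p)=\sum_k\sqrt{p(k)}-\max_k\sqrt{p(k)}$. Then
$$
\mathrm EZ(p')\le\tfrac12\bigl(\sqrt{1+s}+\sqrt{1-s}\bigr)Z(p)\le e^{-s^2/8}Z(p).
$$
Also $H\le2Z$: use $-y\ln y\le1-y$ for the largest coordinate and $-y\ln y\le\sqrt y$ for the others.

Play phases $j=0,\dots,\lfloor\log_2(1/\nu)\rfloor$. Phase $j$ consists of $\lceil24\ln K/(2^j\nu)\rceil$ steps with $s^2=2^j\nu$. The total length is $T\le52(\ln K)/\nu$, so $\varepsilon T\le52\nu$. Each phase multiplies $\mathrm EZ$ by at most $K^{-3}$. After $j\ge1$ phases, the expected entropy is therefore at most $2K^{1/2-3j}\le3\cdot8^{-j}$. In particular, $\mathrm EH(p_T)\le3\nu$.

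We have $\sum_t\mathrm EI_t=\ln K-\mathrm EH(p_T)$, and the part of this sum in any phase is at most the expected entropy at its start. Also $\alpha^{T-t}J_t\ge(1-\varepsilon T-s_t^2)I_t$, where $s_t$ is the size of step $t$. Now (14) gives
$$
\ln K-R^{\rm sq}\le3\nu+52\nu\ln K+\nu\ln K+\sum_{j\ge1}3\cdot8^{-j}2^j\nu\le60\,\nu\ln K.
$$
This completes the proof of Theorem 4. ∎

## 6 Arbitrary Positive Discounts

Lemma 1 does not need $\alpha_t\le1$, so it also applies to the second problem left open in [4]. Put $\beta_t=1/(\alpha_1\cdots\alpha_{t-1})$, with $\beta_1=1$. The loss at step $t$ enters $\mathcal L_T$ with weight $\beta_t/\beta_T$.

**Theorem 5.** *Suppose that the game satisfies (1) and that Accountant may choose any $\alpha_t>0$. For every $b>0$, Learner can guarantee that, for all $T$ and $k$,*
$$
\mathcal L_T\le c\mathcal L_T^k+\frac c{\eta\beta_T}\Bigl(b\ln K+\ln M\sum_{t=1}^T(\beta_t-b)_+\Bigr).\tag{15}
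$$
*Let $K=M^m$, and let the discounts and a moment $T\ge m$ be fixed in advance. Then the minimax regret at the moment $T$ in the log loss game is $(\ln M)/\beta_T$ times the sum of the $m$ largest of $\beta_1,\dots,\beta_T$. It is attained by (15) with $b$ equal to the $m$th largest of these numbers.*

If the discounts are known and all $\alpha_t\ge1$, then $b=\beta_m$ does not depend on $T$. So for $K=M^m$, one strategy is exactly optimal for log loss at all moments $T\ge m$.

For $\alpha_t=\alpha<1$ the situation is different. The saving at one fixed moment $T\ge m$ is
$$
\ln M\sum_{i=0}^{m-1}(1-\alpha^i)=\sum_{j=1}^\infty\varepsilon\alpha^{j-1}\ln\Bigl(1+\bigl(KM^{-j}-1\bigr)_+\Bigr).
$$
By Theorem 2, requiring the bound at all moments amounts, up to a constant factor, to inserting $\varepsilon$ in front of $(KM^{-j}-1)_+$.

*Proof of Theorem 5.* Put $\beta_0=\alpha_0$, so that $\alpha_{t-1}=\beta_{t-1}/\beta_t$ for all $t\ge1$. Define $\Phi_t$ by
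$$
\beta_t\Phi_t=bD+\ln M\sum_{s=1}^t(\beta_s-b)_+.
$$
Condition (5) becomes $(\beta_t-b)I\le(\beta_t-b)_+\ln M$, which holds since $0\le I\le\ln M$. Lemma 1 gives (15). For $K=M^m$ and the stated $b$, the bracket in (15) is $\ln M$ times the sum of the $m$ largest $\beta_t$.

The lower bound is the usual splitting argument. Label Experts by the words in $\Omega^m$, and select $m$ steps with the largest $\beta_t$. At the $i$th selected step, each Expert predicts the $i$th letter of his label with certainty, and Reality chooses an outcome to which Learner gave probability at most $1/M$. At the other steps, all Experts predict $0$ with certainty and $0$ occurs. One Expert suffers no loss, while Learner loses at least $\ln M$ at every selected step. ∎

## Appendix: Proofs of Technical Lemmas

*Proof of Lemma 6.* Put $y=\log_Mx$ and $\mu=\min(1,\varepsilon m)$, so that $\mu\ge\varepsilon$. Since $\lfloor y/2\rfloor+1\ge m/2$,
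$$
A\ge\frac{\ln x}2\Pr(N\le y/2)\ge\frac{\ln x}2\bigl(1-e^{-\varepsilon m/2}\bigr)\ge\frac{\mu\ln x}6.
$$
Considering the cases $\varepsilon m\le1$ and $\varepsilon m>1$ separately, we find $\ln(1+\varepsilon m)\le\mu\ln(3+\log_2x)$. This gives the first estimate.

For the second, use $\ln(1+C'z)\le\ln^+z+C'\min(1,z)$ and
$$
\mathrm E\min(1,xM^{-N})\le\Pr(N<m)+\varepsilon\sum_{n\ge m}M^{y-n}\le\mu+2\varepsilon\le3\mu.\qquad∎
$$

*Proof of Lemma 8.* The first estimate follows from $d(z\|q)\le(z-q)^2/(q(1-q))$.

For the second, put $b=2q-1$ and $\delta=2(z-q)$, so that $s=|\delta|/(1-|b|)$. By Taylor's formula,
$$
d(z\|q)=2(z-q)^2\int_0^1\frac{2(1-t)\,dt}{1-(b+t\delta)^2}\ge2(z-q)^2(1+\mu),
$$
where
$$
\mu=\int_0^12(1-t)(b+t\delta)^2\,dt=b^2+\frac{2b\delta}3+\frac{\delta^2}6\ge\max\Bigl(\frac{b^2}3,\frac{\delta^2}{18}\Bigr).
$$
If $|b|\ge1/4$, then $\mu\ge1/48$. Otherwise $|\delta|\ge3s/4$ and $\mu\ge s^2/32$. In both cases $\mu/(1+\mu)\ge\min(1,s^2)/49$. It remains to note that $d(z\|q)-2(z-q)^2\ge d(z\|q)\,\mu/(1+\mu)$. ∎

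## References

1. J. Abernethy, A. Agarwal, P. Bartlett, A. Rakhlin. A stochastic view of optimal regret through minimax duality. COLT 2009.
2. R. Aumann, M. Maschler. *Repeated Games with Incomplete Information*. MIT Press, 1995.
3. N. Cesa-Bianchi, P. Gaillard, G. Lugosi, G. Stoltz. Mirror descent meets fixed share (and feels no regret). NIPS 2012. arXiv:1202.3323.
4. A. Chernov, F. Zhdanov. Prediction with expert advice under discounted loss. ALT 2010. arXiv:1005.1918.
5. B. Doerr. Vector balancing games with aging. *J. Combin. Theory Ser. A* 95 (2001), 219–233.
6. N. Harvey, C. Liaw, E. Perkins, S. Randhawa. Optimal anytime regret for two experts. FOCS 2020.
7. D. Haussler, J. Kivinen, M. Warmuth. Sequential prediction of individual sequences under general loss functions. *IEEE Trans. Inform. Theory* 44 (1998).
8. M. Imase, M. Itoh. Design to minimize diameter on building-block network. *IEEE Trans. Computers* 30 (1981).
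9. V. Kamble, P. Loiseau, J. Walrand. An approximate dynamic programming approach to repeated games with vector losses. arXiv:1603.04981.
10. Z. Mhammedi, R. Williamson. Constant regret, generalized mixability, and mirror descent. NeurIPS 2018. arXiv:1802.06965.
11. M. Reid, R. Frongillo, R. Williamson, N. Mehta. Generalized mixability via entropic duality. COLT 2015. arXiv:1406.6130.
12. V. Vovk. Aggregating strategies. COLT 1990.
13. V. Vovk. A game of prediction with expert advice. *J. Comput. System Sci.* 56 (1998).
14. V. Vovk. Derandomizing stochastic prediction strategies. *Machine Learning* 35 (1999), 247–282.
15. S. Yang, W. Yang, L. Zhang. Strongly adaptive online learning achieves uniform discounted regret. arXiv:2610.39292.
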